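\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{A Simple Proof for Long-term Fair Submodular Maximization through Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Long-term Fair Submodular Maximization through Local Search}
\institute{}
\maketitle

\begin{abstract}
Submodular functions measure the value of a selection in tasks such as
summarization and recommendation. When the items belong to demographic groups
and the selection is repeated, it is natural to require that every group be
fairly represented on average. Tang, Yuan and Mensah-Boateng showed that a
distribution over sets of at most $b$ items, meeting lower and upper bounds on
the expected representation of possibly overlapping groups, can be computed with
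approximation ratio $1-1/e$ and an additive error. They run the ellipsoid method
on an exponentially large dual program, with an approximation algorithm for
submodular plus linear objectives as the separation oracle. We give a short,
direct proof. The algorithm is a local search that moves from one fair
distribution to another, and its analysis rests on one inequality about a random
swap, which we prove from the definition of submodularity. The proof also
removes the additive error.
\end{abstract}

\section{Introduction}
A set function is submodular when an item contributes less as the set that it
joins grows. The coverage of a summary, the reach of an advertising campaign and
the appeal of a list of recommendations are commonly modeled in this way. If the
function is monotone and at most $b$ items may be chosen, the greedy algorithm
collects a fraction $1-(1-1/b)^b>1-1/e$ of the optimum \cite{nwf}.

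A selection of high value may nevertheless leave out entire groups, and sometimes
every single selection does. A panel with three seats cannot include a member
from each of five regions. If the panel is drawn anew every week, however, each
region can hold $3/5$ of a seat on average.

Tang, Yuan and Mensah-Boateng \cite{tym} formalized this idea as the long-term
fair submodular maximization problem. One seeks a distribution over sets of at
most $b$ items under which the expected number of items from each group $V_t$
lies in a given interval $[\alpha_t,\beta_t]$, and whose expected value is as
large as possible. Their main result \cite[Theorem 3]{tym} is that the ratio
$1-1/e$ can be reached in polynomial time, up to an additive error $\epsilon$.
The groups may overlap, the fairness constraints hold exactly, and the
distribution is listed explicitly.

Their proof has two layers. The outer layer passes to the dual linear program,
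runs the ellipsoid method with approximate separation inside a binary search,
and recovers a primal solution from the cuts. The inner layer is the randomized
algorithm of Sviridenko, Vondr\'ak and Ward \cite{svw} for the sum of a monotone
submodular function and a linear function of arbitrary sign. That algorithm in
turn builds on either continuous greedy with rounding \cite{ccpv} or the local
search analysis of Filmus and Ward \cite{fw}.

We work with the primal problem throughout. Draw a set $S$ from the current fair
distribution and a set $O$ from an optimal one, and swap one random item of $O$
into $S$. The new selection probabilities are a convex combination of the current
and the optimal ones, so the new distribution is \emph{still fair}. Moreover, it
is supported on sets within one swap of the current support. A small linear
program over these sets therefore does at least as well as this move, without
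knowing the optimum.

\subsection{Our Contributions}
\begin{itemize}
\item We give a self-contained proof of the main theorem of \cite{tym}. It
consists of one swap inequality (Lemma~\ref{lem:swap}) and a sum over the
rounds of the search (Theorem~\ref{thm:main}). It needs no dual program,
separation oracle, multilinear extension or value-preserving rounding. The only
results that we quote are Hoeffding's inequality and the polynomial solvability
of explicit linear programs.
\item The proof gives a slightly stronger statement. The ratio is
$1-(1-1/b)^b-\delta$ for any $\delta>0$, and hence $1-1/e$ with no additive
error (Corollary~\ref{cor:main}). Like the algorithm of \cite{tym}, ours is
randomized. Its output is feasible whatever the random choices are.
\end{itemize}

\subsection{Additional Related Works}
Tang and Yuan \cite{ty} extend the approach of \cite{tym} to other utility
functions. Later algorithms for submodular plus linear objectives
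\cite{feldman,bf24} offer alternatives for the inner layer, but using them leaves
the outer layer in place. A second approach to fairness in expectation, taken by
Celis et al.\ \cite{chv} and El Halabi et al.\ \cite{etnv}, combines continuous
greedy \cite{ccpv} with swap rounding \cite{cvz}. It samples one set, and
\cite[Theorem 3.3]{etnv} compares this set with the best fair set. A proof of the
theorem of \cite{tym} along these lines needs the analysis of a discretized
continuous greedy against the best fair \emph{distribution}, the rounding theorem,
and a further step that turns the sampler into an explicit, exactly fair
distribution.

We borrow several ideas. Filmus and Ward \cite{fw} showed that local search
attains $1-1/e$ over a matroid when it is guided by a weighted sum of the values
of all subsets of the current set, estimated by sampling. Buchbinder and Feldman
\cite{bf24} gave a version with $\ell$ parts, geometric weights and a telescoping
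analysis, whose ratio is $1-(1+1/\ell)^{-\ell}<1-1/e$. Up to scaling, our potential
is theirs for $b$ singleton parts, with $1+1/b$ replaced by $(1-1/b)^{-1}$.
Random swaps toward a target set appear in swap rounding \cite{cvz} and in the
Poisson process of Ganz Rozenman et al.\ \cite{gkss}. Keeping a distribution small
by taking vertices of linear programs follows \cite{bf18}, and our starting point
is Madow's systematic sampling \cite{madow}. What we add is the local search on
fair distributions, and a symmetry argument that lifts the ratio in the swap
inequality above $1-1/e$ for a cardinality constraint.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}
Let $V$ be a set of $n$ items. We write $A+i$ for $A\cup\{i\}$, $A-i$ for
$A\setminus\{i\}$, and $[m]$ for $\{1,\dots,m\}$. The utility function
$f:2^V\to\mathbb{R}_{\geq0}$ is monotone, meaning $f(X)\leq f(Y)$ for
$X\subseteq Y$, and submodular, meaning
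\begin{equation}\label{eq:sub}
f(X)+f(Y)\geq f(X\cap Y)+f(X\cup Y)\qquad\text{for all }X,Y.
\end{equation}
Put $f(i\mid A)=f(A+i)-f(A)$. Adding the items of a set $O$ to $A$ one at a time
gives the familiar bound
\begin{equation}\label{eq:greedy}
f(O)\leq f(A\cup O)\leq f(A)+\sum_{o\in O}f(o\mid A).
\end{equation}

We are given groups $V_1,\dots,V_m\subseteq V$, which may overlap, bounds
$\alpha_t,\beta_t\geq 0$, and an integer $b$, where without loss of generality
$1\leq b\leq n$. With $\mathcal{F}=\{S\subseteq V: |S|\leq b\}$, the problem of
\cite{tym} is the following.
\begin{center}
\fbox{\begin{minipage}{0.75\textwidth}\small
\textbf{P.0} $\max_{x\in[0,1]^{\mathcal F}}\sum_{S\in\mathcal F}x_Sf(S)$\\
\textbf{subject to:}
\[\begin{cases}
\alpha_t\leq\sum_{S\in\mathcal F}x_S\,|S\cap V_t|\leq\beta_t,\quad\forall t\in[m],\\
\sum_{S\in\mathcal F}x_S\leq1.
\end{cases}\]
\end{minipage}}
\end{center}
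Let $\OPT$ be its optimal value. The function $f$ is given by a value oracle, and
all numbers are rational. The input size comprises $n$, $m$ and the largest bit
length of a bound or of a value of $f$.

It is convenient to give all sets the same size. Let $W$ consist of $V$ and $b$
dummy items that lie in no group, and extend $f$ by $f(S)=f(S\cap V)$. The
extension is still monotone and submodular. A \emph{lottery} is a probability
distribution $x$ on the $b$-subsets of $W$. For any set function $\phi$ we write
$\phi(x)=\sum_Sx_S\phi(S)$. A lottery is \emph{fair} if it satisfies the group
constraints of \textbf{P.0}. Equivalently, its marginals
$y_i=\Pr_{S\sim x}[i\in S]$ form a point of the polytope
\[
B=\Big\{y\in[0,1]^W:\ \sum_{i\in W}y_i=b;\ \
\alpha_t\leq\sum_{i\in V_t}y_i\leq\beta_t,\ \forall t\in[m]\Big\}.
\]
Deleting the dummies turns a fair lottery into a feasible solution of
\textbf{P.0} of the same value. Conversely, a feasible solution becomes a fair
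lottery of no smaller value if we give any unused probability to $\emptyset$ and
pad every set with dummies. Thus $\OPT$ is the maximum of $f(x)$ over fair
lotteries, and from now on we work with lotteries only.

We use two textbook facts. First, given an explicit rational linear program with
a bounded feasible region, one can find an optimal vertex or detect infeasibility
in polynomial time \cite{schrijver}. Second, the average of $R$ independent copies
of a random variable with values in $[0,c]$ differs from its mean by more than
$\gamma c$ with probability at most $2e^{-2R\gamma^2}$ \cite{hoeffding}.

\section{A Feasible $(1-1/e)$-approximation Local Search Algorithm}
We begin with the potential that guides the search. Let $q=1-1/b$ and
$\rho=1-q^b$, with the convention $0^0=1$. For a $b$-set $S$, let $g_j(S)$ be the
average of $f$ over the $j$-subsets of $S$, and define
\[
G(S)=\sum_{j=1}^b\frac{q^{\,b-j}}{j}\,g_j(S).
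\]
By monotonicity, $0\leq G(S)\leq bf(S)$. The next lemma says that a random swap
toward $O$ raises $G$ on average as long as $f(S)<\rho f(O)$. We write
$\mathbf 1_S$ for the indicator vector of $S$.

\begin{lemma}\label{lem:swap}
For any $b$-sets $S,O\subseteq W$ there is a random $b$-set $S'\subseteq W$ with
$|S'\setminus S|\leq1$ such that
\[
\E[\mathbf 1_{S'}]=q\,\mathbf 1_S+(1-q)\,\mathbf 1_O
\qquad\text{and}\qquad
\E[G(S')]-G(S)\geq\frac{\rho f(O)-f(S)}{b}.
\]
\end{lemma}
\emph{Proof:} List $S$ as $s_1,\dots,s_b$ and $O$ as $o_1,\dots,o_b$, choosing
uniformly among all pairs of lists in which every item of $S\cap O$ has the same
position in both. Applying a fixed permutation of the positions to both lists
does not change this distribution. Let $S'=S-s_1+o_1$. This is a $b$-set, because
$o_1\in S$ forces $o_1=s_1$. Since $s_1$ is uniform in $S$ and $o_1$ is uniform in
$O$, the formula for $\E[\mathbf 1_{S'}]$ holds.

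Put $A_j=\{s_1,\dots,s_j\}$, so that $\E[f(A_j)]=g_j(S)$, and for $j\in[b]$ put
$h_j=\E[f(A_{j-1}+o_j)]$. A $j$-subset of $S'$ is specified by $j$ positions of
the list $o_1,s_2,\dots,s_b$. A fraction $j/b$ of the choices include the first
position and give a set distributed as $A_{j-1}+o_j$. The others give a set
distributed as $A_j$. Therefore
\begin{equation}\label{eq:change}
\E[g_j(S')]-g_j(S)=\frac jb\,\big(h_j-g_j(S)\big).
\end{equation}

To bound $h_j$, we claim that
\begin{equation}\label{eq:claim}
\E[f(A_{j-1}+o_j)]\geq\E[f(A_{j-1}+o_k)]\qquad\text{for every }k\in[b].
\end{equation}
For $k\geq j$ the two sides are equal, by exchanging positions $j$ and $k$. For
$k<j$, condition on the entries of both lists outside these two positions. This
fixes the sets $C=A_{j-1}-s_k$, $\{s_k,s_j\}$ and $\{o_k,o_j\}$, and we must
compare the conditional means of $f(C+s_k+o_j)$ and $f(C+s_k+o_k)$.
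\begin{itemize}
\item If $\{s_k,s_j\}$ and $\{o_k,o_j\}$ are disjoint, neither position holds a
common item. Exchanging $o_k$ and $o_j$ alone then preserves the conditional
distribution, so the two means are equal.
\item Otherwise the pairs $(s_k,o_k)$ and $(s_j,o_j)$ are $(c,c)$ and $(s,o)$ in
uniformly random order, for some fixed items $c,s,o$ (possibly $s=o$). The
comparison becomes
\[
f(C+c+o)+f(C+s+c)\geq f(C+c)+f(C+s+o).
\]
This follows from (\ref{eq:sub}) and monotonicity: the intersection of the two
sets on the left contains $C+c$, and their union contains $C+s+o$.
\end{itemize}
This proves (\ref{eq:claim}). Averaging it over $k$ and applying (\ref{eq:greedy}),
\begin{equation}\label{eq:step}
h_j\geq\E\Big[f(A_{j-1})+\frac1b\sum_{o\in O}f(o\mid A_{j-1})\Big]
\geq q\,g_{j-1}(S)+\frac{f(O)}b.
\end{equation}
Finally, multiply (\ref{eq:change}) by $bq^{b-j}/j$, insert (\ref{eq:step}) and sum
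over $j$:
\begin{align*}
b\,\big(\E[G(S')]-G(S)\big)
&\geq\sum_{j=1}^b\big(q^{b-j+1}g_{j-1}(S)-q^{b-j}g_j(S)\big)
 +\frac{f(O)}b\sum_{j=1}^bq^{b-j}\\
&=q^bf(\emptyset)-f(S)+\rho f(O).
\end{align*}
Since $f(\emptyset)\geq0$, the lemma follows. $\Box$

\subsection{Algorithm Design}
Algorithm~\ref{alg:ls} takes an accuracy $\delta\in(0,1)$ and a failure probability
$p\in(0,1)$. It starts from an arbitrary fair lottery and reoptimizes it
$L=\lceil2b^2/\delta\rceil$ times.

\begin{algorithm}[h]
\small
\caption{Local Search over Fair Lotteries}
\label{alg:ls}
\begin{algorithmic}[1]
\STATE Find a fair lottery $x^0$.
\FOR{$l=0,1,\dots,L-1$}
\STATE Let $\mathcal N_l$ consist of all $b$-sets $T\subseteq W$ with
$|T\setminus S|\leq1$ for some $S$ in the support of $x^l$.
\STATE Compute a fresh estimate $\widehat G_l(T)$ of $G(T)$ for every
$T\in\mathcal N_l$.
\STATE Let $x^{l+1}$ be an optimal vertex of \textbf{P.1}.
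\ENDFOR
\RETURN a lottery $x$ among $x^0,\dots,x^{L}$ with the largest $f(x)$, with the
dummies deleted.
\end{algorithmic}
\end{algorithm}

\textbf{Initialization.} Find a point $y\in B$ by linear programming. If there is
none, \textbf{P.0} is infeasible. Cut $[0,b)$ into consecutive half-open intervals
of lengths $y_i$, $i\in W$, draw $\theta$ uniformly from $[0,1)$, and select the
items whose intervals contain one of $\theta,\theta+1,\dots,\theta+b-1$. As
$y_i\leq1$, exactly $b$ items are selected, and item $i$ is selected with
probability $y_i$. The selected set changes only when $\theta$ passes the
fractional part of a left endpoint. We can therefore list this fair lottery $x^0$,
which has at most $|W|\leq2n$ sets. Its value plays no role.

\textbf{Estimation.} For a uniformly random ordering $i_1,\dots,i_b$ of $T$, the
quantity $\sum_{j=1}^bq^{b-j}f(\{i_1,\dots,i_j\})/j$ lies in $[0,bf(T)]$ and has
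mean $G(T)$. We let $\widehat G_l(T)$ be the average of
$R_l=\lceil8b^4\delta^{-2}\ln(2L|\mathcal N_l|/p)\rceil$ independent copies of it.

\textbf{Reoptimization.} Round $l$ maximizes the estimated potential over the fair
lotteries supported on $\mathcal N_l$. This program is feasible, since $x^l$ is one
of them.
\begin{center}
\fbox{\begin{minipage}{0.75\textwidth}\small
\textbf{P.1} $\max_{x\in\mathbb R_{\geq0}^{\mathcal N_l}}
\sum_{T\in\mathcal N_l}x_T\,\widehat G_l(T)$\\
\textbf{subject to:}
\[\begin{cases}
\alpha_t\leq\sum_{T\in\mathcal N_l}x_T\,|T\cap V_t|\leq\beta_t,\quad\forall t\in[m],\\
\sum_{T\in\mathcal N_l}x_T=1.
\end{cases}\]
\end{minipage}}
\end{center}

\subsection{Performance Analysis}
\begin{theorem}\label{thm:main}
Suppose that \textbf{P.0} is feasible. Algorithm~\ref{alg:ls} runs in time
polynomial in the input size, $1/\delta$ and $\log(1/p)$, and it always returns an
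explicitly listed feasible solution $x$ of \textbf{P.0}. With probability at least
$1-p$,
\[
f(x)\geq\big(1-(1-1/b)^b-\delta\big)\,\OPT.
\]
\end{theorem}
\emph{Proof:} We first check feasibility and running time. Every $x^l$ is a fair
lottery by construction. Apart from nonnegativity, the constraints of \textbf{P.1}
involve only $m+1$ linear forms, so a vertex has at most $m+1$ positive
coordinates. Hence $|\mathcal N_l|\leq\max\{2n,m+1\}\cdot(bn+1)$ in every round.
The probabilities of $x^l$ do not appear in \textbf{P.1}, so bit lengths do not
accumulate from round to round. Each round thus takes polynomial time.

We next bound the value. By Hoeffding's inequality with $\gamma=\delta/(4b^2)$,
given the earlier rounds, each estimate of round $l$ satisfies
$|\widehat G_l(T)-G(T)|\leq\frac{\delta}{4b}f(T)$ except with probability at most
$p/(L|\mathcal N_l|)$. So with probability at least $1-p$ all estimates do, and we
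assume this from now on. Every feasible solution $z$ of \textbf{P.1} has
$f(z)\leq\OPT$, and therefore
\begin{equation}\label{eq:error}
|\widehat G_l(z)-G(z)|\leq\frac{\delta}{4b}\,\OPT.
\end{equation}

Fix a round $l$. Draw $S$ from $x^l$, draw $O$ independently from an optimal fair
lottery, and let $z$ be the distribution of the set $S'$ given by
Lemma~\ref{lem:swap}. Then $z$ is supported on $\mathcal N_l$. Its vector of
marginals is a convex combination of two points of $B$, so $z$ is fair, and hence
feasible for \textbf{P.1}. Thus $\widehat G_l(x^{l+1})\geq\widehat G_l(z)$. Using
(\ref{eq:error}) twice, then Lemma~\ref{lem:swap} and $f(x^l)\leq f(x)$, we obtain
\[
G(x^{l+1})\geq G(z)-\frac{\delta}{2b}\,\OPT
\geq G(x^l)+\frac{(\rho-\delta/2)\,\OPT-f(x)}{b}.
\]
Sum this over the $L$ rounds. Since $G(x^0)\geq0$ and
$G(x^L)\leq bf(x^L)\leq b\,\OPT$,
\[
(\rho-\delta/2)\,\OPT-f(x)\leq\frac{b^2}{L}\,\OPT\leq\frac\delta2\,\OPT,
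\]
which is the stated bound. $\Box$

\medskip
The gap between $\rho$ and $1-1/e$ is large enough to absorb $\delta$. This gives
\cite[Theorem 3]{tym} with $\epsilon=0$.

\begin{corollary}\label{cor:main}
Suppose that \textbf{P.0} is feasible, and let $0<p\leq\delta=1/(18b)$. In time
polynomial in the input size and $\log(1/p)$, Algorithm~\ref{alg:ls} returns a
feasible solution of \textbf{P.0}. Its value is at least $(1-1/e)\,\OPT$ with
probability at least $1-p$, and also in expectation.
\end{corollary}
\emph{Proof:} From $1-u\leq e^{-u-u^2/2}$ and $e^{-u}\leq1/(1+u)$ for $u\in[0,1]$,
\[
q^b\leq e^{-1-1/(2b)}\leq\frac1e\Big(1-\frac1{2b+1}\Big)\leq\frac1e-\frac1{9b}.
\]
Hence $\rho-\delta\geq(1-p)(\rho-\delta)\geq\rho-2\delta\geq1-1/e$. As $f\geq0$,
both claims follow from Theorem~\ref{thm:main}. $\Box$

\medskip
\textbf{Remark 1:} The proof uses the group constraints only as linear
inequalities in the marginals. It applies unchanged to any explicit list of such
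inequalities, for example bounds on expected cost or on the difference between
the expected shares of two groups.

\section{Conclusion}
A random swap between samples of two fair lotteries yields another fair lottery.
Local search can therefore be run directly on the feasible solutions of
\textbf{P.0}, with one small linear program per round. Together with one swap
inequality, this proves the $(1-1/e)$-approximation theorem of Tang, Yuan and
Mensah-Boateng for overlapping groups and exact fairness constraints, without its
additive error.

\end{document}
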